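# A Clustered Block Kaczmarz Method for Column Sufficient Complementarity Problems, with Complexity Polynomial in a Matrix Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Frictional grasping leads to linear complementarity problems whose matrices are in general neither monotone nor sufficient. We construct a smoothing Newton method for all column sufficient matrices, that is, all matrices whose solution sets are convex for every right-hand side. Its linear systems are solved by block greedy Kaczmarz steps on clusters of variables. Given an upper bound on a Hoffman-type condition number of the matrix, the method reaches relative residual $\varepsilon$ on every solvable instance. The number of steps is polynomial in the dimension, that bound and $\log(1/\varepsilon)$, and it does not depend on the right-hand side. As a consequence, totally unimodular column sufficient problems are solvable in strongly polynomial time, although totally unimodular $P_0$ problems are NP-hard. For solvable planar grasping problems, the outputs converge to the solution pair of minimum norm. The spatial grasping model is covered when the friction coefficient is below an explicit threshold.

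**Keywords:** robotic grasping problem; complementarity problem; column sufficient matrix; Kaczmarz method; complexity

**MSC:** 65H10; 90C33; 90C60

## 1. Introduction

Contact forces and relative displacements in a multi-fingered grasp are complementary quantities. Once the friction cones are replaced by pyramids, they are determined by a linear complementarity problem (LCP). The matrix of this problem has a saddle-point structure, which excludes the usual convergence theorems for splitting methods.

Ai and Li [1] therefore applied block greedy Kaczmarz iterations, with clustered rows, to the Fischer–Burmeister equations of the LCP. Their analysis assumes a componentwise tangential cone condition. That condition forces level sets to be flat, whereas the nonzero level curves of the Fischer–Burmeister function are hyperbolas. This leaves open whether a Kaczmarz method can solve grasping problems with a global guarantee.

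For linear equations, Strohmer and Vershynin [2] proved a global rate that depends on the matrix alone. Leventhal and Lewis [3] obtained the analogue for linear inequalities in terms of Hoffman's constant [4]. Bai and Wu [5] introduced greedy randomized selection. For linear programming, Cole, Hertrich, Tao and Végh [6] gave a first-order method that is polynomial in a condition number of the matrix and polylogarithmic in the other data.

For the LCP, Kojima, Megiddo, Noma and Yoshise [7] proved interior-point bounds that are polynomial in the handicap of the matrix; see Ma, Végh and Vladu [8] for recent work. Väliaho [9] showed that the handicap is finite exactly for sufficient matrices. Burke and Xu [10] obtained condition-based bounds for a smoothing method on $P$-matrices. Facchinei and Kanzow [11] proved convergence of regularization for $P_0$ problems with a nonempty bounded solution set.

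The spatial grasping matrix of [1] falls outside the sufficient class. We show that, apart from an exceptional geometry, its handicap is infinite for every positive friction coefficient. For small friction, however, it is still *column* sufficient. This leads us to the whole class of column sufficient matrices.

Our main result is that every solvable LCP in this class can be solved to relative residual $\varepsilon$ with

$$\operatorname{poly}\bigl(n,\ \chi,\ \log(1/\varepsilon)\bigr)$$

block Kaczmarz steps, where $\chi$ is a given bound on a condition number of the matrix alone. No interior point, strict complementarity, uniqueness or boundedness of the solution set is required. To our knowledge, no such bound was known for this class, for any type of algorithm.

The method smooths the normal map of the LCP, following the general approach of Chen and Mangasarian [12]. The new ingredient is a smoothing function with a logarithmic tail, whose curvature matches the control that column sufficiency gives over a Newton step. The linear solver combines the layering idea of Vavasis and Ye [13] with the subspace correction argument of Xu [14].

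Section 2 collects the preliminaries. Section 3 constructs and analyzes the method. Section 4 treats the grasping models and exact computation, and Section 5 concludes.

## 2. Problem Description and Preliminaries

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for a pair $(z,w)$ with

$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{1}$$

We assume $q\ne0$, since otherwise $(0,0)$ is a solution. Put

$$B=[\,M,\ -I\,],\qquad W=\ker B.$$

Then $\dim W=n$, and the equation in (1) reads $Bv+q=0$ for $v=(z,w)$.

Norms without a subscript are Euclidean or spectral. The product $a\circ b$, absolute values, minima, and the positive and negative parts $x^\pm$ are taken componentwise. We write $B_J$ for the submatrix with columns in $J$. Vectors indexed by $J$ are extended by zero when needed.

**Definition 1** ([15]). The matrix $M$ is *column sufficient* if $a\circ Ma\le0$ implies $a\circ Ma=0$. It is *sufficient* if both $M$ and $M^T$ are column sufficient.

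Column sufficiency holds if and only if the solution set of (1) is convex for every $q$ [15]. The class contains all $P$-matrices and all monotone matrices, meaning those with $a^TMa\ge0$ for every $a$. It is contained in the class $P_0$ of matrices with nonnegative principal minors.

**Definition 2** ([7,9]). The *handicap* of $M$ is the least $\kappa\ge0$ such that

$$\sum_i\bigl(a_i(Ma)_i\bigr)^-\le(1+4\kappa)\sum_i\bigl(a_i(Ma)_i\bigr)^+\quad\text{for all }a.$$

It is infinite if no such $\kappa$ exists.

**Definition 3.** Let $H(M)$ be the maximum of $\|B_J^{-1}\|$ over all nonsingular $n\times n$ submatrices $B_J$. Let $h(M)\in[0,\infty]$ be the least constant such that

$$\|\min(|a|,|b|)\|\le h(M)\,\|Ma-b\|\qquad\text{whenever }a\circ b\le0, \tag{2}$$

with $h(M)=\infty$ if no finite constant works.

The first lemma is a standard form of Hoffman's bound. We say that $u$ *conforms to* $t$ if every nonzero entry of $u$ has the sign of the corresponding entry of $t$.

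**Lemma 1.** *Every $t\in\mathbb R^{2n}$ has a decomposition $t=t^\circ+t'$ into vectors conforming to $t$, with $t^\circ\in W$ and $\|t'\|\le H(M)\|Bt\|$. Moreover, $\|B_J^\dagger\|\le H(M)$ for every $J$.*

**Proof.** A set of independent columns of $B$ extends to a basis. Hence any $u$ supported on independent columns satisfies $\|u\|\le H(M)\|Bu\|$.

The vectors $u$ that conform to $t$ and satisfy $Bu=Bt$ form a pointed polyhedron. Its vertices are supported on independent columns. Write $t$ as a convex combination $t'$ of vertices plus a recession direction $t^\circ$. This proves the first claim.

Every vector in the range of $B_J$ has a preimage supported on independent columns in $J$. The minimum-norm preimage is no longer, which proves the second claim. □

**Lemma 2.** *The matrix $M$ is column sufficient if and only if $h(M)<\infty$, and in that case $h(M)\le H(M)$. If (1) is solvable, it has a solution $v^*$ with $\|v^*\|\le H(M)\|q\|$.*

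**Proof.** If $h(M)<\infty$, taking $b=Ma$ in (2) gives column sufficiency.

Conversely, let $M$ be column sufficient and apply Lemma 1 to $t=(a,b)$ with $a\circ b\le0$. Then $t^\circ=(a^\circ,Ma^\circ)$ satisfies $a^\circ\circ Ma^\circ\le0$. So for each $i$, one of $t_i^\circ$ and $t_{n+i}^\circ$ vanishes, and at that position $t$ agrees with $t'$. Therefore

$$\|\min(|a|,|b|)\|\le\|t'\|\le H(M)\|Ma-b\|.$$

Finally, if $t$ solves (1), then so does $t'$. □

Throughout, we fix numbers $\beta,h,H$ with

$$\beta\ge\|B\|,\qquad H\ge H(M),\qquad \max\{1,h(M)\}\le h\le H.$$

For a column sufficient matrix, $h=H$ is always allowed. Set

$$\alpha=\beta h,\qquad \chi=\beta H,\qquad K=\|B\|_FH.$$

Then $1\le\alpha\le\chi$ and $1\le K\le\sqrt n\,\chi$.

For $A=B_J$, a *block greedy Kaczmarz step* on the system $Ay=0$ is

$$y\leftarrow y-A_\tau^\dagger A_\tau y,\qquad\text{where}\quad \frac{\|A_\tau y\|^2}{\|A_\tau\|_F^2}\ge\frac{\|Ay\|^2}{\|A\|_F^2}. \tag{3}$$

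Here $A_\tau$ is a nonzero block of rows. If $Ay\neq0$, every row partition contains an admissible block. One may use single rows or K-means clusters, and choose among the admissible blocks in any way. The next estimate is the usual one [2,5].

**Lemma 3.** *A step (3) preserves the orthogonal projection $\bar y$ of $y$ onto $\ker A$, and it multiplies $\|y-\bar y\|^2$ by at most $1-K^{-2}$. Also, $\|y-\bar y\|\le H\|Ay\|$.*

**Proof.** The last claim follows from $y-\bar y=A^\dagger Ay$ and Lemma 1. The step is an orthogonal projection onto a subspace containing $\ker A$. It reduces $\|y-\bar y\|^2$ by

$$\|A_\tau^\dagger A_\tau y\|^2\ge\frac{\|A_\tau y\|^2}{\|A_\tau\|_F^2}\ge\frac{\|y-\bar y\|^2}{K^2}.\qquad\square$$

## 3. Block Greedy Kaczmarz Method Based on Slope Clustering and Convergence Analysis

In this section $M$ is column sufficient and $0<\varepsilon<1$. Arithmetic and logarithms are exact; finite precision is treated in Section 4.3. Put

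$$m=\bigl\lceil\log_2(100n\chi^2/\varepsilon)\bigr\rceil,\qquad \nu=2^{-m}.$$

For $\rho\ge0$, define

$$p_\rho(s)=\begin{cases}s,&s\ge0,\\[2pt]-\displaystyle\int_0^{|s|}\max\Bigl\{\nu,\frac{\rho}{\rho+u}\Bigr\}\,du,&s<0.\end{cases}$$

On the negative axis, $p_\rho$ equals $-\rho\ln(1+|s|/\rho)$ until its slope has fallen to $\nu$, and it is linear from there on. In particular, $p_0(s)=\max\{s,\nu s\}$. Applying $p_\rho$ componentwise, let

$$\gamma_\rho(x)=\bigl(p_\rho(x),p_\rho(-x)\bigr),\qquad F_\rho(x)=B\gamma_\rho(x)+q.$$

Replacing $\gamma_\rho(x)$ by $(x^+,x^-)$ would make the equation $F_\rho(x)=0$ equivalent to (1). Note that

$$\|\gamma_0(x)-(x^+,x^-)\|=\nu\|x\|. \tag{4}$$

For $\rho>0$ the map $F_\rho$ is continuously differentiable. Of the two slopes $p_\rho'(\pm x_i)$, the larger is $1$ and the smaller is

$$d_i=\max\Bigl\{\nu,\frac{\rho}{\rho+|x_i|}\Bigr\}.$$

The Jacobian can have singular values of order $\nu$, so applying Kaczmarz steps to it directly can be too slow. We instead cluster the variables by their slopes.

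Fix $x$ and $\rho>0$. Let $(i',i'')=(i,n+i)$ if $x_i\ge0$, and $(i',i'')=(n+i,i)$ otherwise. For $u\in\mathbb R^{2n}$, define

$$(Cu)_i=u_{i''}+d_iu_{i'},\qquad \xi(u)_i=\begin{cases}u_i,&x_i\ge0,\\-u_{n+i},&x_i<0.\end{cases}$$

The tangent vector $\gamma_\rho'(x)\xi(u)$ has entry $u_{i'}$ at position $i'$ and entry $-d_iu_{i'}$ at position $i''$. Its distance from $u$ is $\|Cu\|$, so

$$\|F_\rho'(x)\xi(u)-Bu\|\le\beta\|Cu\|. \tag{5}$$

Thus a Newton direction is obtained from $Bu=-F_\rho(x)$ and $Cu=0$.

Assign the weights $\omega_{i'}=d_i$ and $\omega_{i''}=1$, and form the nested clusters and subspaces

$$J_\ell=\{j:\omega_j\le2^{-\ell}\},\qquad W_\ell=\{y\in W:\operatorname{supp}y\subseteq J_\ell\}.$$

Then $W_0=W$ and $W_{m+1}=\{0\}$. By the definition of $C$,

$$\|Cy\|\le\sqrt2\,2^{-\ell}\|y\|\qquad\text{if }\operatorname{supp}y\subseteq J_\ell. \tag{6}$$

Let $P_\ell$ be the orthogonal projector onto $W_\ell$. It involves only unscaled columns of $B$, so Lemma 3 computes it at a rate independent of the slopes. Algorithm 1 uses these projections to find a Newton direction. Algorithm 2 is the complete method.

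---

**Algorithm 1** Clustered block greedy Kaczmarz solver

**Require:** $x$ and $\rho>0$. **Ensure:** An approximate Newton direction.

1. Set $r=F_\rho(x)$ and $u=(0,r)$.
2. **While** $\|Cu\|>\|r\|/(8\beta)$:
   - Set $f=Cu$.
   - For $\ell=0,\dots,m$, start from $y=(C^Tf)_{J_\ell}$ and apply steps (3) with $A=B_{J_\ell}$ until $\|Ay\|\le\nu^5\|f\|$. Call the result $y_\ell$, with $y_\ell=0$ if $J_\ell$ is empty.
   - Choose $\ell$ maximizing $2^\ell\|y_\ell\|$, and set $u\leftarrow u-\tfrac12 4^\ell y_\ell$.
3. Return $\xi(u)$.

---

**Algorithm 2** Logarithmic smoothing Newton–Kaczmarz method

**Require:** $M,q,\varepsilon$ and the bounds $\beta,h,H$. **Ensure:** A nonnegative complementary pair.

1. Set $\delta=1/(25\beta h^2)$, $\theta=\delta/(8\beta m\sqrt n)$, $x=0$ and $\rho=\|q\|/\delta$.
2. **While** $\rho>\nu^2\|q\|/(2\beta m\sqrt n)$:
   - By Algorithm 1 or any other linear solver, find $\xi$ with $\|F_\rho'(x)\xi+F_\rho(x)\|\le\delta\rho/4$.
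   - Set $x\leftarrow x+\xi$ and $\rho\leftarrow(1-\theta)\rho$.
3. Return $(z,w)=(x^+,x^-)$.

---

The analysis rests on two lemmas. The first explains the logarithmic tail. Column sufficiency bounds only the scaled direction $d\circ\xi$, and the tail makes the linearization error depend on that same quantity.

**Lemma 4.** *For $\rho>0$, $\rho'\ge0$ and all $x,\tilde x,\xi$, the following hold.*

(a) $\|d\circ\xi\|\le h\|F_\rho'(x)\xi\|$. *In particular, $F_\rho'(x)$ is nonsingular.*

(b) *If $\|d\circ\xi\|\le\rho/2$, then*
$$\|F_\rho(x+\xi)-F_\rho(x)-F_\rho'(x)\xi\|\le\frac{2\beta}{\rho}\|d\circ\xi\|^2.$$

(c) $\|F_\rho(x)-F_{\rho'}(x)\|\le\beta m\sqrt n\,|\rho-\rho'|$.

(d) $\nu\|x-\tilde x\|\le h\|F_0(x)-F_0(\tilde x)\|$.

**Proof.** (a) Apply (2) to $a=p_\rho'(x)\circ\xi$ and $b=-p_\rho'(-x)\circ\xi$.

(b) The planar curve $s\mapsto(p_\rho(s),p_\rho(-s))$ has a Lipschitz derivative. Its second derivative has norm at most $\rho/(\rho+|s|)^2$ almost everywhere. Since $d_i\ge\rho/(\rho+|x_i|)$, the hypothesis gives $|\xi_i|\le(\rho+|x_i|)/2$. Hence $\rho+|s|\ge(\rho+|x_i|)/2$ for $s$ between $x_i$ and $x_i+\xi_i$. The Taylor remainder of the $i$th pair is therefore at most

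$$\frac{2\rho\,\xi_i^2}{(\rho+|x_i|)^2}\le\frac{2d_i^2\xi_i^2}{\rho}.$$

Summing over $i$ and applying $B$ gives the claim.

(c) The integrand defining $p_\rho$ depends on $\rho$ only for $u<\rho(\nu^{-1}-1)$. There its $\rho$-derivative is $u/(\rho+u)^2\le1/(\rho+u)$. Thus $|\partial_\rho p_\rho(s)|\le\ln(1/\nu)\le m$, and the resulting Lipschitz bound extends to $\rho'=0$ by continuity. At most one entry in each pair of $\gamma_\rho(x)$ depends on $\rho$, which gives the claim.

(d) The entries $p_0(x_i)-p_0(\tilde x_i)$ and $p_0(-x_i)-p_0(-\tilde x_i)$ have opposite signs. Both have modulus at least $\nu|x_i-\tilde x_i|$. Apply (2). □

The second lemma shows that some cluster always offers substantial progress, however small the slopes are.

**Lemma 5.** *Put $c=1/\bigl(100\alpha^2\chi^2(m+1)\bigr)$. For every $f\in\mathbb R^n$,*

$$\max_{0\le\ell\le m}4^\ell\|P_\ell C^Tf\|^2\ge c\|f\|^2.$$

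**Proof.** Let $y\in W$. By Lemma 4(a) and (5),

$$\|(d_iy_{i'})_i\|=\|d\circ\xi(y)\|\le\alpha\|Cy\|.$$

It follows that $\|(y_{i''})_i\|\le(1+\alpha)\|Cy\|$, and so

$$\|\omega\circ y\|^2\le5\alpha^2\|Cy\|^2. \tag{7}$$

Thus $C:W\to\mathbb R^n$ is injective, and hence bijective. Choose $y\in W$ with $Cy=f$, and write

$$y=\sum_{\ell=0}^m y^{(\ell)},\qquad y^{(\ell)}=(P_\ell-P_{\ell+1})y\in W_\ell.$$

Since the subspaces are nested, $\|y^{(\ell)}\|\le\operatorname{dist}(y,W_{\ell+1})$.

Let $J=J_{\ell+1}$, with complement $J^c$. The vector $y_J-B_J^\dagger B_Jy_J$ lies in $W_{\ell+1}$, and $B_Jy_J=-B_{J^c}y_{J^c}$. Lemma 1 therefore gives

$$\|y^{(\ell)}\|^2\le(1+\chi^2)\|y_{J^c}\|^2\le2\chi^2\sum_{j:\ \omega_j>2^{-\ell-1}}y_j^2.$$

For fixed $j$, the sum of $4^{-\ell}$ over the levels with $2^{-\ell}<2\omega_j$ is at most $\frac{16}3\omega_j^2$. Together with (7), this yields

$$\sum_\ell4^{-\ell}\|y^{(\ell)}\|^2\le\tfrac{32}{3}\chi^2\|\omega\circ y\|^2\le100\alpha^2\chi^2\|f\|^2.$$

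By the Cauchy–Schwarz inequality,

$$\|f\|^2=\sum_\ell\langle y^{(\ell)},P_\ell C^Tf\rangle\le10\alpha\chi\|f\|\Bigl(\sum_\ell4^\ell\|P_\ell C^Tf\|^2\Bigr)^{1/2}.$$

The last sum has $m+1$ terms, and the claim follows. □

We can now bound the numbers of Newton steps and Kaczmarz steps.

**Theorem 1.** *Let $M$ be column sufficient, with bounds $\beta,h,H$ as in Section 2. For every $q\ne0$, Algorithm 2 stops after at most $\lceil600\,\alpha^2m^2\sqrt n\,\rceil$ Newton steps. Its output satisfies $z,w\ge0$ and $z^Tw=0$. If (1) is solvable, then also*

$$\|Mz+q-w\|\le\varepsilon\|q\|,\qquad\|(z,w)\|\le3\alpha H\|q\|. \tag{8}$$

*In particular, an output that violates (8) proves that (1) has no solution.*

**Proof.** We first show that every iterate satisfies

$$\|F_\rho(x)\|\le\delta\rho. \tag{9}$$

This holds initially, since $F_\rho(0)=q$. Suppose that it holds before a step. By Lemma 4(a),

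$$\|d\circ\xi\|\le\tfrac54h\delta\rho\le\rho/2.$$

Parts (b) and (c) of Lemma 4 then give

$$\|F_{(1-\theta)\rho}(x+\xi)\|\le\frac{\delta\rho}4+\frac{25}8\beta h^2\delta^2\rho+\beta m\sqrt n\,\theta\rho=\frac{\delta\rho}2. \tag{10}$$

Since $\theta<1/2$, inequality (9) is preserved.

The ratio of the initial value of $\rho$ to the stopping threshold is $50\alpha^2m\sqrt n\,\nu^{-2}\le2^{4m}<e^{3m}$. Since $\theta^{-1}=200\alpha^2m\sqrt n$, the step count follows. At termination, (9) and Lemma 4(c) give

$$\|F_0(x)\|\le2\beta m\sqrt n\,\rho\le\nu^2\|q\|. \tag{11}$$

Now suppose that (1) is solvable. Take $v^*=(z^*,w^*)$ from Lemma 2 and put $x^*=z^*-w^*$. Then $\|x^*\|\le H\|q\|$, and (4) gives $\|F_0(x^*)\|\le\beta\nu\|x^*\|$. By Lemma 4(d),

$$\|x-x^*\|\le h\nu\|q\|+\alpha\|x^*\|.$$

Hence $\|(z,w)\|=\|x\|\le3\alpha H\|q\|$. Using (4) and (11) once more,

$$\|Mz+q-w\|\le\nu^2\|q\|+\beta\nu\|x\|\le4\chi^2\nu\|q\|\le\varepsilon\|q\|.\qquad\square$$

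**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 1 returns $\xi$ with*

$$\|F_\rho'(x)\xi+F_\rho(x)\|\le\tfrac14\|F_\rho(x)\|$$

*after $O(\alpha^2\chi^2K^2m^4)$ steps (3), for any row partitions and any admissible blocks. With this solver, Algorithm 2 attains the conclusions of Theorem 1 after*

$$O\!\left(\sqrt n\,\alpha^4\chi^2K^2\log^6\frac{2n\chi}{\varepsilon}\right)$$

*block Kaczmarz steps. The implied constants are absolute.*

**Proof.** Put $E=\nu^3$. Since $\nu\le1/(100\chi^2)$ and $\nu\le1/(m+1)$, we have $E\le c/100$.

Consider one pass through the loop of Algorithm 1. Let

$$\bar y_\ell=P_\ell C^Tf,\qquad s_\ell=\frac{2^\ell\|y_\ell\|}{\|f\|},\qquad\bar s_\ell=\frac{2^\ell\|\bar y_\ell\|}{\|f\|}.$$

Lemma 3 and the stopping test give

$$2^\ell\|y_\ell-\bar y_\ell\|\le H\nu^4\|f\|\le E\|f\|.$$

From $\|\bar y_\ell\|^2=\langle f,C\bar y_\ell\rangle$ and (6), we get $\bar s_\ell\le\sqrt2$. Hence $|s_\ell^2-\bar s_\ell^2|\le3E$ for every $\ell$. By Lemma 5, the selected level satisfies $\bar s_\ell^2\ge c-6E$.

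For this level, expanding the square and using (6) gives

$$\frac{\|f-\frac124^\ell Cy_\ell\|^2}{\|f\|^2}\le1-\bar s_\ell^2+\sqrt2E+\frac{s_\ell^2}2\le1-\frac c2+6E\le1-\frac c4.$$

So each pass multiplies $\|Cu\|$ by at most $1-c/8$. Initially $\|Cu\|\le\|r\|$. The loop therefore ends after $O(c^{-1}\log(8\beta))=O(\alpha^2\chi^2m^2)$ passes, and the values of $\|f\|$ sum to at most $8\|r\|/c$.

Initially $Bu=-r$. One pass changes $Bu$ by at most $\frac124^m\nu^5\|f\|=\frac12E\|f\|$. At termination, $\|Bu+r\|\le4E\|r\|/c\le\|r\|/8$. By (5),

$$\|F_\rho'(x)\xi(u)+r\|\le\|Bu+r\|+\beta\|Cu\|\le\|r\|/4.$$

Each pass computes $m+1$ projections. Each projection starts with error at most $\sqrt2\|f\|$, so by Lemma 3 it needs $O(K^2\log(2\beta\nu^{-5}))=O(K^2m)$ steps. This proves the first count.

By (9), the direction found meets the requirement of Algorithm 2. Multiplying by the number of Newton steps gives the second count. □

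With single-row blocks, the method factors no matrix. It needs $O(n)$ storage in addition to $M$, because only the best $y_\ell$ has to be kept.

## 4. Consequences for Grasping Problems and Exact Computation

### 4.1. Planar Grasping Problem

The planar model of [1, Section 4.1] has the matrix

$$M=\begin{bmatrix}E_c&G^T&-G^T\\-G&0&0\\G&0&0\end{bmatrix},$$

where $G$ is the grasp matrix and $E_c$ is a positive semidefinite compliance matrix. This matrix is monotone, so Theorems 1 and 2 apply for every geometry and load. The method also selects a minimum-norm solution, which was an aim stated in [1].

**Corollary 1.** *Let $M$ be monotone and let (1) be solvable. As $\varepsilon\to0$ with $\beta,h,H$ fixed, the output of Algorithm 2 converges to the unique solution minimizing $\|z\|^2+\|w\|^2$.*

**Proof.** We use the classical argument for Tikhonov regularization. Let $x$ be the final iterate and put $v=(a,b)=\gamma_0(x)$. By (4) and (8), $v$ stays bounded, differs from the output by $O(\nu)$, and has only solutions as cluster points.

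The pair $(a+\nu b,\ b+\nu a)=(1-\nu^2)(x^+,x^-)$ is nonnegative and complementary. For any solution $v^*=(z^*,w^*)$, this gives

$$0\ge\langle a+\nu b-z^*,\ b+\nu a-w^*\rangle=\langle a-z^*,b-w^*\rangle+\nu\langle v-v^*,v\rangle+O(\nu^2).$$

By monotonicity and (11), the first term on the right is at least $-O(\nu^2)$. Hence every cluster point $\bar v$ satisfies $\langle\bar v-v^*,\bar v\rangle\le0$, and so $\|\bar v\|\le\|v^*\|$. The solution set is closed and convex, so its point of minimum norm is unique. □

### 4.2. Spatial Grasping with Friction

The matrix of the spatial model in [1, Section 4.2] can be written as

$$M=M_0+N,\qquad M_0=\begin{bmatrix}X&Y&\mathbf 1\\-Y^T&0&0\\-\mathbf 1^T&0&0\end{bmatrix},\qquad N=\begin{bmatrix}0&0&0\\T_N^T&0&0\\0&0&0\end{bmatrix}.$$

The three groups of variables are the normal forces, the slip multipliers, and the multiplier of the bound on the total normal force. For positive definite compliances $E_N$ and $E_T$, the block

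$$X=E_N+G_N^T(G_TE_T^{-1}G_T^T)^{-1}G_N$$

is positive definite.

Take centrally symmetric pyramids with $\sigma$ faces and friction coefficient $\mu$. Normalize the face inequalities so that row $j$ of $T_N^T$ is $\mu e_i^T$ when face $j$ belongs to finger $i$. Then $M_0$ does not depend on $\mu$, and $\|N\|=\mu\sqrt\sigma$. Opposite faces $j,j'$ give opposite columns $Y_{j'}=-Y_j$.

**Proposition 1.** *For this model the following hold.*

(a) *Suppose that, for some face $j$ of some finger $i$, the column $Y_j$ is not a nonzero multiple of $e_i$. Then the handicap of $M$ is infinite for every $\mu>0$.*

(b) *If $\mu\sqrt\sigma\,H(M_0)<1$, then $M$ is column sufficient, with*

$$h(M)\le\frac{H(M_0)}{1-\mu\sqrt\sigma\,H(M_0)}.$$

*In this case Theorems 1 and 2 apply for all loads and initial gaps.*

**Proof.** (a) Choose $g$ with $g_i=-1$ and $g^TY_j=0$. For $s>0$, put $a=(sg,\ e_j+e_{j'},\ 0)$. The entries of $a\circ Ma$ in the first group are $O(s^2)$. The entries belonging to $j$ and $j'$ both equal $-\mu s$, and all others vanish. Letting $s\to0$ in Definition 2 proves the claim.

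(b) Let $t=(a,b)$ with $a\circ b\le0$. Apply Lemma 1 with the matrix $M_0$, so that $t^\circ=(a^\circ,M_0a^\circ)$ and $a^\circ\circ M_0a^\circ\le0$. Since $M_0$ is monotone, all these products vanish. As in Lemma 2, it follows that $\|\min(|a|,|b|)\|\le\|t'\|$.

Also $(a^\circ)^TM_0a^\circ=0$. Since $X$ is positive definite, the first group of $a^\circ$ is zero, and so $Na^\circ=0$. Therefore

$$\|t'\|\le H(M_0)\|M_0a-b\|\le H(M_0)\bigl(\|Ma-b\|+\|N\|\,\|t'\|\bigr).$$

Solving for $\|t'\|$ gives the bound, and Lemma 2 gives column sufficiency. □

### 4.3. Exact Solutions and the Role of Column Sufficiency

We use the following theorem of Frank and Tardos [16]. Given $q\in\mathbb Q^n$ and a positive integer $L$, one can compute in strongly polynomial time a vector $\bar q\in\mathbb Z^n$ with $\|\bar q\|_\infty\le2^{4n^3}L^{n(n+2)}$ such that $\operatorname{sign}(a^T\bar q)=\operatorname{sign}(a^Tq)$ for all $a\in\mathbb Z^n$ with $\|a\|_1<L$.

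**Corollary 2.** *Let $M$ be an integer column sufficient matrix, and let an integer $\Delta\ge1$ bounding the absolute values of all its minors be given. For every rational $q$, one can find an exact solution of (1), or decide that none exists, with $\operatorname{poly}(n,\Delta)$ arithmetic operations on numbers of polynomial length. For totally unimodular $M$, the algorithm is strongly polynomial.*

**Proof.** By Cramer's rule we may take $h=H=n\Delta$ and $\beta=2n\Delta$. Compute $\bar q$ with $L=n\Delta+1$. For every basis $J$, the vectors $B_J^{-1}q$ and $B_J^{-1}\bar q$ then have the same signs. A solvable LCP has a basic solution, namely a vertex of the polyhedron in the proof of Lemma 1. Whether a basis gives a solution depends only on these signs. It therefore suffices to find a solving basis for $\bar q$.

Run Algorithm 2 on $\bar q$ with $\varepsilon=\beta^{-n}/(2\|\bar q\|_1)$, using Gaussian elimination as the linear solver. Then $m=\operatorname{poly}(n,\log\Delta)$.

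The margin between (9) and (10) permits finite precision. Evaluate $F_\rho$ within $\delta\rho/4$, round each new iterate within $\delta\rho/(10\beta)$, and round the new parameter into $[(1-\theta)\rho,(1-\theta/2)\rho]$. Since $F_\rho$ is $\sqrt2\beta$-Lipschitz, (9) is preserved, and the step bound at most doubles. The Jacobians are rational and $\|\xi\|\le\rho/(2\nu)$, so all numbers have polynomial length.

If the residual of the output is at least $\beta^{-n}$, then Theorem 1 shows that there is no solution. Otherwise, let $I$ be the support of the output. The distance from $-\bar q$ to the cone generated by $B_I$ is less than $\beta^{-n}$.

Suppose that this distance is positive. The nearest point is a positive combination of independent columns $B_{I'}$, and it is also the nearest point of their span. The squared distance therefore equals

$$\frac{\det\operatorname{Gram}(B_{I'},\bar q)}{\det\operatorname{Gram}(B_{I'})}\ge\beta^{-2n},$$

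because the numerator is a positive integer. This is a contradiction. Hence the system $B_Iv=-\bar q$, $v\ge0$ is feasible. Linear programming finds a basic solution of it in time $\operatorname{poly}(n,\log\Delta)$. Since $I$ contains at most one index from each complementary pair, this is a solution of the LCP. □

Column sufficiency cannot be weakened to the $P_0$ property in Corollary 2 unless P = NP. Hardness for general $P_0$-matrices is known [7]. The following reduction keeps the matrix totally unimodular.

**Proposition 2.** *Deciding solvability of (1) is NP-hard for totally unimodular $P_0$-matrices.*

**Proof.** Consider a Subset Sum instance with positive integers $g_1,\dots,g_k$ and target $S$. For $z=(a,b,u)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{k+2}$, define

$$Mz+q=\Bigl(0,\ \ a,\ \ a+b-g,\ \ S-\sum_i a_i,\ \ \sum_i g_i-S-\sum_i b_i\Bigr).$$

The matrix is strictly lower triangular, and hence $P_0$. Apart from signs, unit rows, and zero rows and columns, it is the incidence matrix of a bipartite graph. It is therefore totally unimodular.

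The last $k+2$ entries sum to zero, so they all vanish at a solution. Complementarity gives $a\circ b=0$. Thus $a_i\in\{0,g_i\}$ and $\sum_i a_i=S$. Conversely, any such $a$ gives a solution with $b=g-a$ and $u=0$. □

## 5. Conclusions

Every solvable LCP with a column sufficient matrix can be solved to relative residual $\varepsilon$ by a number of block Kaczmarz steps that is polynomial in the dimension, a bound on the condition number of the matrix, and $\log(1/\varepsilon)$. The guarantee is global and uniform in the right-hand side. It covers the planar grasping model, and it covers the spatial model at small friction even when the handicap is infinite.

The results are worst-case bounds with large exponents, and we report no numerical experiments. The constants $h(M)$ and $H(M)$ can be exponentially large, and interior-point bounds are stronger when the handicap is small. The friction threshold in Proposition 1 is only a sufficient condition and may be conservative. Spatial grasps whose matrices are not column sufficient are not covered.
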